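# Gradient Descent Learns Automata and Hidden Markov Models: Strict Saddles in the Noisy Recurrent Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent networks with input-dependent transitions can represent every finite automaton and hidden Markov model (HMM). Whether gradient descent finds these representations efficiently has remained open: the known polynomial-time learners use spectral methods or queries. We study the square loss with a small amount of state noise and a small activation penalty. Suppose that the teacher has an injective readout, or that its initial states span its state space. We prove that every critical point is then nearly optimal or a quantitatively strict saddle, at any width at least that of the teacher. Perturbed stochastic gradient descent therefore succeeds in polynomial time. It learns state tracking for every finite automaton from final-state labels alone. If training visits every state with non-negligible probability, the network is correct on all strings up to a length exponentially larger than any seen in training. It also learns HMMs with full-rank emissions and positive initial distribution, with no condition on the transition matrix. Finally, it learns regular languages of depth $\ell$ over $m$ letters in time polynomial in $m^\ell$, a dependence that correlational methods cannot avoid.

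## 1 Introduction

Many recent sequence models update their state linearly, using a matrix selected by the current token. This dependence on the input lets them track the state of a finite automaton (Merrill et al., 2024; Grazzi et al., 2025). With dense transition matrices they are exactly the weighted automata (Rabusseau et al., 2019), a class that also contains HMMs.

These are statements about representation. The corresponding learning guarantees rely on queries (Angluin, 1987) or on factorizing a matrix of moments (Hsu et al., 2012; Balle et al., 2014). Spectral learning was developed largely to avoid local search, and it is used to initialize gradient training for the same reason (Downey et al., 2017). The global guarantees for gradient descent on linear recurrences, beginning with Hardt et al. (2018), concern a single transition matrix. This leaves a basic question.

> *Can gradient descent, started without knowledge of the target, train a recurrent network to compute an automaton or a hidden Markov model in polynomial time?*

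We answer it affirmatively for the square loss with state noise and an activation penalty. Our results are the following.

- **Landscape.** For a teacher with $n$ states, every critical point uses at most $n$ student states, whatever the width. Under a rank condition on the teacher, every approximate second-order stationary point is nearly optimal. No extra width is needed.
- **Optimization.** Gradient flow converges to a nearly optimal network from almost every initialization of finite loss. Perturbed stochastic gradient descent finds one with polynomially many steps and samples.
- **Extrapolation.** For automata and HMMs, stationary points of small loss remain accurate far beyond the training lengths. For automata this holds on every string.
- **Applications.** We obtain polynomial-time gradient learners for state tracking, for regular languages of logarithmic depth, and for HMMs under weaker conditions than those of Hsu et al. (2012).

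Appendix A collects preliminaries. Appendices B–D prove the results of Sections 3–5.

### 1.1 Related Works

**Learning automata and HMMs.** The bound of Hsu et al. (2012) depends on the least singular values of both the emission matrix and the bigram matrix. Reduced-rank variants depend on the least nonzero singular value (Siddiqi et al., 2010). Jin et al. (2020) avoid conditions on the transitions, but their general guarantee is statistical. For Baum–Welch, Yang et al. (2017) prove local convergence. Gradient training of Transformers has been analyzed on particular composition tasks, using intermediate supervision or easy-to-hard data (Huang et al., 2025; Wang et al., 2025).

**Time-invariant systems.** Hardt et al. (2018) learn linear systems under a condition on the characteristic polynomial, which extra states can relax. Cohen-Karlik et al. (2023) prove extrapolation for symmetric systems, assuming convergence of training. Umenberger et al. (2022) obtain global convergence for linear filters by keeping the filter state informative about the true state. In linear quadratic Gaussian control, Zheng and Tang (2026) exclude spurious local minima, and Sadamoto and Tanaka (2025) use small noise to obtain coercivity. None of these treats token-dependent transitions. For such transitions some restriction on the teacher is necessary (Proposition 5.3).

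**Landscape analyses.** Kim and Suzuki (2024) eliminate a linear head and analyze the residual of regressing teacher features on student features. They obtain a descent direction when this regression is nondegenerate and negative curvature otherwise. We use the same elimination and a similar dichotomy. Our stationarity equations are regularized versions of those in $H_2$ model reduction (Hyland and Bernstein, 1985; Zhang and Lam, 2002). Finding negative curvature through an unused unit is a known device (Haeffele and Vidal, 2017; Zheng et al., 2022). The step that makes these tools quantitative here is Lemma 3.1, which reduces the loss on all words to a one-step error.

## 2 Learning with Recurrent Networks

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_n$ for the $n$th largest singular value. Parameter space carries the Euclidean norm. Sums over $w$ range over all finite words on $\{1,\dots,m\}$, including the empty word $\varnothing$. For $w=a_1\cdots a_t$, put $A_w=A_{a_t}\cdots A_{a_1}$, with $A_\varnothing=I$. Running time counts arithmetic operations.

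### 2.1 Setup: Input-Dependent Recurrences

A network of width $q$ starts at $h_0=b$, updates $h_t=\hat A_{a_t}h_{t-1}$, and outputs $F_\theta(w)=C\hat A_wb$. Here $C\in\mathbb R^{p\times q}$ and $b\in\mathbb R^{q\times r}$. The columns of $b$ are $r$ trainable initial states, and usually $r=1$.

We give the word $w$ weight $\omega^{|w|}$, for some $\omega\in(0,1]$, and train the rescaled matrices $A_a=\sqrt\omega\,\hat A_a$. This only changes their learning rate. Write
$$\theta=(b,A_1,\dots,A_m,C),\qquad f_\theta(w)=CA_wb=\omega^{|w|/2}F_\theta(w).$$
The teacher $f^\star(w)=C^\star A^\star_wb^\star=\omega^{|w|/2}F^\star(w)$ has width $n$. The risk is
$$\mathcal R(\theta)=\sum_w\|f_\theta(w)-f^\star(w)\|_F^2 .$$

For $H\ge2$, let $\mathcal D_H$ generate a word by repeatedly stopping with probability $1/H$ and otherwise appending a uniform letter. Then $\mathcal D_H(w)=\omega^{|w|}/H$ with $\omega=(1-1/H)/m$. For this $\omega$, the risk is $H$ times the mean squared error under $\mathcal D_H$.

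### 2.2 The Noisy Objective

For $\lambda\in(0,1]$ we minimize
$$\mathcal L(\theta)=\mathcal R(\theta)+\lambda\sum_w\big(\|A_wb\|_F^2+\|CA_w\|_F^2\big)+\lambda^2\sum_{w\ne\varnothing}\|A_w\|_F^2\ \in[0,\infty]. \tag{1}$$

This objective combines state noise (Lim et al., 2021) with an activation penalty (Merity et al., 2018). To see this, take $r=1$ and $w\sim\mathcal D_H$. Add independent $\mathcal N(0,\frac\lambda HI)$ noise to every state, including $h_0$, and let $h$ be the final state. Noise inserted before a suffix $v$ is multiplied by $\hat A_v$, and the possible prefixes have total weight $H$. Hence
$$H\,\mathbb E\big[\|Ch-F^\star(w)\|^2+\lambda\|h\|^2\big]=\mathcal L(\theta)+q\lambda^2 .$$

### 2.3 Stochastic Gradients

Up to a constant, the teacher enters (1) only through $-2\sum_w\langle f^\star(w),f_\theta(w)\rangle$.

**Definition 2.1.** For $\Xi\ge1$, a *$\Xi$-sampler* produces independent pairs $(w,z)$, with $z\in\mathbb R^{p\times r}$, such that for every word $u$,
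$$\mathbb E[z\,\mathbf 1_{w=u}]=f^\star(u),\qquad \mathbb E[\|z\|_F^2\,\mathbf 1_{w=u}]\le\Xi .$$

For example, let $w\sim\mathcal D_H$ carry a label $y$ with $\|y\|\le1$ and conditional mean $F^\star(w)$. Then $z=H\omega^{-|w|/2}y$ gives an $H$-sampler.

Our unbiased gradient estimate backpropagates $-2\langle z,f_\theta(w)\rangle$ on a fresh minibatch. The remaining terms of (1) involve no data. We differentiate them exactly by solving two linear systems with $q^2$ unknowns (Appendix A).

## 3 Benign Recurrent Landscape

We make two assumptions on the teacher, with constants $B,\kappa\ge1$.

**Assumption 1.** The Gramians
$$X^\star=\sum_wA^\star_wb^\star b^{\star\top}A_w^{\star\top},\qquad Y^\star=\sum_wA_w^{\star\top}C^{\star\top}C^\star A^\star_w$$
have norm at most $B$.

**Assumption 2.** Either $\sigma_n(C^\star)\ge1/\kappa$ or $\sigma_n(b^\star)\ge1/\kappa$.

The transition matrices may be singular, non-normal and non-commuting. Some condition like Assumption 2 is needed. If $f^\star(\varnothing)=0$, the Hessian of (1) at $\theta=0$ is positive definite, so the zero network is a local minimum.

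Throughout, both assumptions hold, $q\ge n$, and $\Lambda$ is any number with
$$\Lambda\ge\max\{2,q,m,p,r,B,\kappa,1/\lambda\}.$$
We put $\eta=\Lambda^{-c}$, where $c$ is a sufficiently large absolute constant.

### 3.1 Eliminating the Readout

Define the student's Gramian, the cross Gramian and the regression coefficient by
$$X=\sum_wA_w(bb^\top+\lambda I)A_w^\top,\qquad U=\sum_wA_w^\star b^\star b^\top A_w^\top,\qquad G=UX^{-1}.$$
Thus $G$ is the best linear decoder of the teacher's state from the student's noisy state. The following matrix measures how far decoding is from commuting with one update:
$$D=(b^\star-Gb)(b^\star-Gb)^\top+\sum_a(A_a^\star G-GA_a)X(A_a^\star G-GA_a)^\top+\lambda GG^\top .$$

**Lemma 3.1.** Whenever $\mathcal L(\theta)<\infty$,
$$\mathcal L(\theta)=\operatorname{tr}(Y^\star D)+\|(C-C^\star G)X^{1/2}\|_F^2+\lambda\operatorname{tr}(X-\lambda I).$$

The optimal readout removes the middle term. The one-step error $D$ is then amplified only by the teacher's Gramian. In particular, we never need a descent direction that detects a long word.

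### 3.2 Critical Points Compress the Teacher

The dual quantities are
$$Y=\sum_wA_w^\top(C^\top C+\lambda I)A_w,\qquad V=\sum_wA_w^\top C^\top C^\star A_w^\star,\qquad \Gamma=Y^{-1}V .$$

**Proposition 3.2.** At every critical point of $\mathcal L$,
$$b=\Gamma b^\star,\qquad A_a=\Gamma A_a^\star G,\qquad C=C^\star G .$$
Moreover, $b^\top$, $C$ and all $A_a,A_a^\top$ vanish on a common subspace of dimension at least $q-n$.

A critical student therefore runs the teacher, applying the fixed matrix $G\Gamma$ between updates. Its surplus states are disconnected.

### 3.3 No Bad Local Minima

**Theorem 3.3 (strict saddle property).** Suppose $\mathcal L(\theta)\le\Lambda$ and $\|\nabla\mathcal L(\theta)\|\le\eta$. Then at least one of the following holds:

1. $\mathcal L(\theta)\le10\,n\kappa^2B^2\lambda$;
2. $\nabla^2\mathcal L(\theta)$ has an eigenvalue at most $-\lambda^2$.

The loss bound does not depend on the width. The proof has two cases. If every student direction is in use, first-order stationarity already makes $D$ small. Otherwise an unused direction can store the part of the teacher's next state that the student is discarding. This gives negative curvature unless $D$ is small.

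**Corollary 3.4.** For Lebesgue-almost every initialization of finite loss, gradient flow on $\mathcal L$ converges to a point with $\mathcal R\le\mathcal L\le10\,n\kappa^2B^2\lambda$.

## 4 Convergence Rates and Extrapolation

### 4.1 Learning in Polynomial Time

We use perturbed gradient descent in the manner of Jin et al. (2017).

**Algorithm 1.** Start from $\theta=\theta_0$ and repeat the following epoch $J$ times.

1. Set $\vartheta_0=\theta+\varrho\xi$, with $\xi$ uniform on the unit sphere.
2. Iterate $\vartheta_{k+1}=\vartheta_k-\alpha g_k$, where $g_k$ is the minibatch gradient at $\vartheta_k$.
3. At the first $k\ge\tau$ with $\|g_k\|\le\eta/2$, set $\theta=\vartheta_k$.

**Theorem 4.1.** Suppose a $\Xi$-sampler is available, $\mathcal L(\theta_0)\le\Lambda-1$, and $\delta\in(0,1)$. There is a choice of hyperparameters for which the following holds with probability at least $1-\delta$. Algorithm 1 stops after $(\Lambda\Xi/\delta)^{O(1)}$ steps and samples, and its output satisfies
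$$\|\nabla\mathcal L(\theta)\|\le\eta,\qquad \mathcal R(\theta)\le\mathcal L(\theta)\le11\,n\kappa^2B^2\lambda .$$

The hyperparameters depend only on the student's dimensions and on $\lambda,\Lambda,\Xi,\delta$. One may start from zero, since $\mathcal L(0)\le nB^2$.

### 4.2 Extrapolation to Long Words

Small risk alone says little about long words, which have exponentially small weight. Stationarity supplies the missing information.

Call the teacher *stochastic* if $b^\star=\pi$ is a probability vector, $C^\star$ is column-stochastic, and $A_a^\star=\sqrt\omega M_a$ with $M_a$ entrywise nonnegative. It is of *automaton type* if each $M_a$ is column-stochastic, and of *HMM type* if $\sum_aM_a$ is.

**Theorem 4.2.** Consider a stochastic teacher of either type. Suppose $\sigma_n(C^\star)\ge1/\kappa$ and $M_aM_a^\top\preceq\chi X^\star$ for all $a$, where $\chi\ge1$. Let $\Lambda\ge1/\omega$. Suppose $\|\nabla\mathcal L(\theta)\|\le\eta$ and $\mathcal L(\theta)\le\beta$, with $\beta\in[\lambda,1]$, and put
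$$\rho=4\kappa^2\sqrt{n\chi B\beta}.$$
If $m\rho T\le1$, then for all $t<T$,
$$\max_{|w|=t}\|F_\theta(w)-F^\star(w)\|_1\le2m\rho T\qquad\text{(automaton type)},$$
$$\sum_{|w|=t}\|F_\theta(w)-F^\star(w)\|_1\le2m\rho T\qquad\text{(HMM type)}.$$

## 5 Learning Automata and Hidden Markov Models

In this section Algorithm 1 starts from zero, at any width $q\ge n$, with an inverse polynomial $\lambda$. Each guarantee holds with probability at least $1-\delta$. Each polynomial bound covers both time and samples, and includes polynomial dependence on $q,m,1/\varepsilon,1/\delta$.

### 5.1 State Tracking

Consider any deterministic automaton with $n$ states, and let $s(w)$ be the state reached on $w$ from its start state. An example consists of $w\sim\mathcal D_H$ and a single one-hot label. The label is drawn from column $s(w)$ of an unknown column-stochastic matrix $C^\star$ with $\sigma_n(C^\star)\ge1/\kappa$. Noiseless labels correspond to $C^\star=I$. Intermediate states are never revealed.

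**Theorem 5.1.**

1. Algorithm 1 reaches $\mathbb E_{\mathcal D_H}\|F_\theta-F^\star\|^2\le\varepsilon$ in time $\operatorname{poly}(p,H,\kappa)$.
2. Suppose every state has probability at least $p_{\min}$ under $\mathcal D_H$. Then, in time $\operatorname{poly}(p,H,\kappa,1/p_{\min},T)$, it reaches $\|F_\theta(w)-F^\star(w)\|_1\le\varepsilon$ for every word of length less than $T$.

For the word problem of a group of order $n$, with the group elements as letters, we can take $H=2$ and $p_{\min}=1/(2n)$. With high probability all training words then have length $O(\log(qT/\delta))$. Yet the largest output coordinate gives the correct product on every word of length less than $T$.

### 5.2 Regular Languages

Now suppose the label lies in $[0,1]$ and its mean is an arbitrary function of $s(w)$. It may be an accept bit, possibly corrupted by random noise. The automaton has *depth* at most $\ell$ if every reachable state is reached by a word of length at most $\ell$.

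During training we give the student one initial state $b_u$ for each word $|u|\le\ell$, and fit $CA_wb_u$ to $f^\star(uw)$. This uses the same examples. After training we keep only $b_\varnothing$.

**Theorem 5.2.** Let $m\ge2$. For every automaton of depth at most $\ell$, Algorithm 1 reaches $\mathbb E_{\mathcal D_H}(F_\theta-F^\star)^2\le\varepsilon$ in time $\operatorname{poly}(H,m^\ell)$.

No assumption is made on how easily states can be distinguished. Over a fixed alphabet, a uniformly random transition table has depth $O(\log n)$ with probability tending to one (Addario-Berry et al., 2020). The bound is then polynomial for every choice of accepting states.

Algorithm 1 uses labels only to estimate correlations. The standard parity argument (Blum et al., 1994; Szörényi, 2009) shows that all such methods need exponential dependence on depth.

**Proposition 5.3.** Let $m\ge2$ be a power of two, $\ell\ge1$ and $H=\ell+1$. Suppose a learner sees only answers, accurate to within $\gamma$, to queries $\mathbb E[y\psi(w)]$ with $\mathbb E\psi^2\le1$. Suppose it reaches squared error $1/(22H)$ with probability at least $1/2$ on every automaton with at most $2\ell+2$ states and depth at most $\ell+1$. Then it needs at least $\gamma^2(2m^\ell-4)$ queries.

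### 5.3 Hidden Markov Models

Consider an HMM with column-stochastic transition matrix $P\in\mathbb R^{n\times n}$, emission matrix $O\in\mathbb R^{m\times n}$ and initial distribution $\pi$. We observe independent output sequences. The target is $F^\star(w)_a=\Pr(wa)$, the probability that a sequence begins with $wa$. We take $\omega=1/2$, so $\mathcal R$ is a discounted quadratic score. Write $\widehat\Pr(wa)=F_\theta(w)_a$.

**Theorem 5.4.** Suppose $\sigma_n(O)\ge1/\kappa$ and $\min_i\pi_i\ge\pi_{\min}>0$. In time $\operatorname{poly}(\kappa,1/\pi_{\min},T)$, Algorithm 1 reaches
$$\sum_{|w|=t}\big|\widehat\Pr(w)-\Pr(w)\big|\le\varepsilon\qquad\text{for all }1\le t\le T .$$

This is the error criterion of Hsu et al. (2012), whose estimates may also be signed. Their bound is polynomial in $\kappa$ and in the reciprocal of $\sigma_n(OP\operatorname{diag}(\pi)O^\top)$. That singular value is at most $\sqrt n\min_i\pi_i$, and it vanishes when $P$ is singular. Theorem 5.4 is therefore polynomial whenever their bound is, and it also covers singular and ill-conditioned transitions.

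## 6 Conclusion

With state noise and an activation penalty, critical points of a linear recurrent network are compressions of the teacher. Under Assumption 2, the poor compressions are strict saddles. To our knowledge, this gives the first polynomial-time global guarantees for gradient training of such networks on general state tracking and on HMMs.

The analysis uses dense transitions, the square loss, geometric weights on lengths, and exact evaluation of the data-free part of the gradient. It does not cover the log-likelihood or arbitrary input distributions, and we have not optimized the polynomial degrees.

## A Preliminaries

All exponents written $O(1)$ in Appendices A, B and C.2 are absolute constants independent of $c$. Assumptions 1 and 2 give
$$\|b^\star\|^2\le B,\qquad\|C^\star\|^2\le B,\qquad\sum_w\|A_w^\star\|_F^2\le n\kappa^2B. \tag{2}$$

**Lemma A.1.** The set $\Omega=\{\mathcal L\le\Lambda\}$ is compact. There is $K=\Lambda^{O(1)}$, $K\ge2$, with the following property. Within distance $1/K$ of $\Omega$, the maps sending $\theta$ to $\theta$, $\mathcal L$, $X$, $Y$, $U$, $V$ and $f_\theta\in\ell^2$ are analytic. They and their first three derivatives are bounded there by $K$.

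*Proof.* By (1), on $\Omega$ we have $\|b\|_F^2,\|C\|_F^2\le\Lambda/\lambda$ and $\sum_{w\neq\varnothing}\|A_w\|_F^2\le\Lambda/\lambda^2$. As a sum of nonnegative polynomials, $\mathcal L$ is lower semicontinuous. Thus $\Omega$ is compact.

Fix $\theta\in\Omega$. Put $N=\sum_wA_w^\top A_w$, $|h|=\|N^{1/2}h\|$ and $\mu=1+\Lambda/\lambda^2$. Then $I\preceq N\preceq\mu I$, and
$$\sum_a|A_ah|^2=|h|^2-\|h\|^2\le\Big(1-\frac1{2\mu}\Big)^2|h|^2 .$$
Let $\Delta=(\Delta_a)_a$ be a complex perturbation with $\|\Delta\|_F\le\mu^{-3/2}/4$. Then $\sum_a|\Delta_ah|^2\le|h|^2/(4\mu)^2$. By the triangle inequality and induction,
$$\sum_{|w|=t}\|(A+\Delta)_w\|_F^2\le q\mu\Big(1-\frac1{4\mu}\Big)^{2t}.$$
Hence $\Delta\mapsto((A+\Delta)_w)_w$ is a uniform limit of $\ell^2$-valued polynomials on this ball. It is holomorphic and bounded by $\Lambda^{O(1)}$, and Cauchy's estimates bound its derivatives on the ball of half the radius. Each listed map is built from this one, $b$, $C$ and the teacher by a bounded number of linear and bilinear operations. Together with (2), this proves the claim. ∎

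Since $X,Y\succeq\lambda I$, the matrices $X^{-1},Y^{-1},G,\Gamma$ and their first derivatives are also bounded by $\Lambda^{O(1)}$ on this neighborhood.

Splitting off one letter gives
$$X=bb^\top+\lambda I+\sum_aA_aXA_a^\top,\qquad U=b^\star b^\top+\sum_aA_a^\star UA_a^\top,$$
$$Y=C^\top C+\lambda I+\sum_aA_a^\top YA_a,\qquad V=C^\top C^\star+\sum_aA_a^\top VA_a^\star. \tag{3}$$
Expanding (1) gives
$$\mathcal L=\operatorname{tr}\big((C^\top C+\lambda I)X\big)-2\operatorname{tr}(C^\star UC^\top)+\operatorname{tr}(C^\star X^\star C^{\star\top})-q\lambda^2. \tag{4}$$
A perturbation $\Delta$ of $A_a$ changes $A_w$ to first order by $\sum_{w=uav}A_v\Delta A_u$. Summing independently over $u$ and $v$, we obtain
$$\tfrac12\nabla_{A_a}\mathcal L=YA_aX-VA_a^\star U,\qquad\tfrac12\nabla_b\mathcal L=Yb-Vb^\star,\qquad\tfrac12\nabla_C\mathcal L=CX-C^\star U. \tag{5}$$
The first term in each expression is the data-free part. It is computed by solving (3) for $X$ and $Y$.

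We will use the block matrices
$$W=[\,b,A_1,\dots,A_m\,],\qquad W^\star=[\,b^\star,A_1^\star G,\dots,A_m^\star G\,],\qquad\Phi=\operatorname{diag}(I_r,X,\dots,X).$$
Put $S=X-\lambda I$, $S'=Y-\lambda I$ and $Q=W^\star\Phi W^{\star\top}$. By (3) and the definition of $D$,
$$S=W\Phi W^\top,\qquad U=W^\star\Phi W^\top,\qquad D=(W^\star-GW)\Phi(W^\star-GW)^\top+\lambda GG^\top. \tag{6}$$

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Put $Z=GXG^\top=UG^\top$ and $E=X^\star-Z$. Expanding $D$ with (6) gives
$$D=Q-2Z+G(S+\lambda I)G^\top=Q-Z .$$
Also,
$$X^\star=b^\star b^{\star\top}+\sum_aA_a^\star X^\star A_a^{\star\top},\qquad Q=b^\star b^{\star\top}+\sum_aA_a^\star ZA_a^{\star\top}.$$
Subtracting shows that $E=D+\sum_aA_a^\star EA_a^{\star\top}$. We iterate this identity. The remainder tends to zero by (2), so
$$E=\sum_wA_w^\star DA_w^{\star\top}\succeq D\succeq0,\qquad\operatorname{tr}(C^\star EC^{\star\top})=\operatorname{tr}(Y^\star D). \tag{7}$$
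Completing the square in $C$ in (4) proves the lemma. ∎

### B.2 Approximate Critical Points

We write $\simeq$ for equality up to an error of norm at most $\Lambda^{O(1)}\eta$. A quantity is *negligible* if its norm is at most $\Lambda^{O(1)}\eta^{1/4}$. Only finitely many such estimates occur. We may therefore choose $c$ so that every negligible quantity is smaller than any fixed power of $1/\Lambda$ that we need.

**Lemma B.1.** If $\theta\in\Omega$ and $\|\nabla\mathcal L(\theta)\|\le\eta$, then
$$W\simeq\Gamma W^\star,\qquad C\simeq C^\star G,\qquad S\simeq S',\qquad S\simeq\Gamma U. \tag{8}$$
These are equalities at a critical point. Moreover, $\|S\|,\|S'\|\le2B$.

*Proof.* The first two relations follow from (5) on multiplying by $X^{-1}$ and $Y^{-1}$. Next, (3) and (5) give the exact identities
$$\tfrac12\Big(\nabla_b\mathcal L\,b^\top+\sum_a\nabla_{A_a}\mathcal L\,A_a^\top\Big)=YS-VU,$$
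$$\tfrac12\Big(C^\top\nabla_C\mathcal L+\sum_aA_a^\top\nabla_{A_a}\mathcal L\Big)=S'X-VU .$$
The first yields $S\simeq\Gamma U$. The two right-hand sides differ by $\lambda(X-Y)$, which yields $S\simeq S'$. All errors vanish when the gradient does.

It follows that $S^2+\lambda S\simeq VU$. We have $\sum_wA_wbb^\top A_w^\top\preceq S$, so Cauchy–Schwarz gives $\|U\|^2\le B\|S\|$. Likewise $\|V\|^2\le B\|S'\|$. Therefore
$$\|S\|^2\le\tfrac B2(\|S\|+\|S'\|)+\Lambda^{O(1)}\eta\le B\|S\|+\Lambda^{O(1)}\eta .$$
Hence $\|S\|\le\frac32B$ and $\|S'\|\le2B$. ∎

By (3), and since $\lambda\le1$,
$$S\succeq\lambda\Big(bb^\top+\sum_aA_aA_a^\top\Big),\qquad S'\succeq\lambda\Big(C^\top C+\sum_aA_a^\top A_a\Big),\qquad S'\succeq C^\top C. \tag{9}$$

**Proof of Proposition 3.2.** Enlarge $\Lambda$ so that the critical point lies in $\Omega$. The formulas are the first two equalities in (8). The matrix $S=S'=\Gamma U$ has rank at most $n$. By (9), its kernel is the required subspace. ∎

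### B.3 Proof of Theorem 3.3

Apply the map $(b,A_a,C)\mapsto(C^\top,A_a^\top,b^\top)$ to both student and teacher. It is an isometry that reverses words, preserves $\mathcal L$ and Assumption 1, and exchanges the alternatives in Assumption 2. We may therefore assume $\sigma_n(C^\star)\ge1/\kappa$.

Suppose all Hessian eigenvalues exceed $-\lambda^2$. Define
$$\mathsf M=(C^\star W^\star-CW)\Phi^{1/2}.$$
We first prove that $\|\mathsf M\|\le2\lambda$.

**Case 1: $S\succeq\sqrt\eta\,I$.** Put $\bar W=W\Phi^{1/2}$ and $\bar W^\star=W^\star\Phi^{1/2}$. Since $\bar W\bar W^\top=S$, (8) gives
$$\sigma_q(\Gamma\bar W^\star)\ge\tfrac12\eta^{1/4}.$$
This matrix has rank at most $n$, so $q=n$. Thus $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le\Lambda^{O(1)}\eta^{-1/4}$.

Let $\mathsf P=\bar W^\top S^{-1}\bar W$ be the orthogonal projector onto the row space of $\bar W$. Then
$$\mathsf M(I-\mathsf P)=C^\star\Gamma^{-1}(\Gamma\bar W^\star-\bar W)(I-\mathsf P)$$
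is negligible. By (5) and (6),
$$\mathsf M\bar W^\top=C^\star U-CS\simeq\lambda C .$$
Since $\|S^{-1}\bar W\|\le\eta^{-1/4}$, the difference $\mathsf M\mathsf P-\lambda CS^{-1}\bar W$ is negligible. Finally, (8) and (9) give
$$\|CS^{-1}\bar W\|^2=\|S^{-1/2}C^\top CS^{-1/2}\|\le\|S^{-1/2}S'S^{-1/2}\|\le1+\Lambda^{O(1)}\sqrt\eta .$$
Thus $\|\mathsf M\|\le2\lambda$.

**Case 2: $v^\top Sv<\sqrt\eta$ for some unit vector $v$.** Then $v^\top S'v\le2\sqrt\eta$. Let $\mathsf P=I-vv^\top$, and disconnect $v$ by setting
$$\tilde\theta=(\mathsf Pb,\ \mathsf PA_1\mathsf P,\dots,\mathsf PA_m\mathsf P,\ C\mathsf P).$$
By (9), $\tilde\theta-\theta$ is negligible. By Lemma A.1, so are the resulting changes in $\mathsf M\mathsf M^\top$ and $\nabla^2\mathcal L$. Suppose for a contradiction that $\|\mathsf M(\theta)\|>2\lambda$. Then $\|\mathsf M(\tilde\theta)\|\ge1.8\lambda$.

For the rest of this case, matrices without a subscript $s$ are evaluated at $\tilde\theta$. There,
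$$v^\top W=0,\qquad Cv=0,\qquad A_av=0,\qquad Xv=\lambda v,\qquad Gv=0 .$$
Let $y,\bar u$ be top left and right unit singular vectors of $\mathsf M$. Write $u=\Phi^{-1/2}\bar u=(u_0,u_1,\dots,u_m)$. Each of the last $m$ blocks of $\mathsf M$ annihilates $v$, so $u_a\perp v$ for $a\ge1$.

Consider the line $\theta_s$ given by
$$W_s=W+s\,vu^\top,\qquad C_s=C+s\,yv^\top .$$
Along it, $A_{a,s}=A_{a,s}\mathsf P$, $\mathsf PA_{a,s}=A_a$ and $\mathsf Pb_s=b$. In words, the direction $v$ is never fed back. The defining series show that $\mathsf PX_s\mathsf P$ and $U_s\mathsf P$ do not depend on $s$. Hence (3) gives
$$X_s=W_s\Phi W_s^\top+\lambda I,\qquad U_s=W^\star\Phi W_s^\top .$$
Substitute these into (4), and use $C_sW_s=CW+s^2yu^\top$. Up to a constant, the result is
$$\|\mathsf M-s^2y\bar u^\top\|_F^2+\lambda\|C_s\|_F^2+\lambda\|W_s\Phi^{1/2}\|_F^2 .$$
Therefore
$$\mathcal L(\theta_s)-\mathcal L(\tilde\theta)=-2(\|\mathsf M\|-\lambda)s^2+s^4 .$$
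The direction of this line has squared norm $1+\|u\|^2\le2/\lambda$. So $\nabla^2\mathcal L(\tilde\theta)$ has an eigenvalue at most $-2\lambda(\|\mathsf M\|-\lambda)\le-1.6\lambda^2$. Then $\nabla^2\mathcal L(\theta)$ has an eigenvalue at most $-\lambda^2$, a contradiction.

**Bounding the loss.** We return to $\theta$. By (6) and (8),
$$C^\star DC^{\star\top}\simeq\mathsf M\mathsf M^\top+\lambda CC^\top .$$
Since $\|C\|^2\le\|S'\|\le2B$, the right side has norm at most $4\lambda^2+2B\lambda\le6B\lambda$. Hence $\|D\|\le7\kappa^2B\lambda$, and
$$\operatorname{tr}(Y^\star D)\le7n\kappa^2B^2\lambda .$$
Because $S\simeq\Gamma U$, all but $n$ eigenvalues of $S$ are negligible. Thus $\lambda\operatorname{tr}S\le2nB\lambda$ up to a negligible term. The middle term of Lemma 3.1 is negligible too. Adding the three terms gives $\mathcal L(\theta)\le10n\kappa^2B^2\lambda$. ∎

### B.4 Proof of Corollary 3.4

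We use two standard facts.

- A gradient trajectory of an analytic function that stays in a compact subset of its domain converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ self-map of an open set with everywhere invertible derivative, the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

By Lemma A.1, the set $\{\mathcal L<\infty\}$ is open, $\mathcal L$ is analytic on it, and all sublevel sets are compact. So the first fact applies. By Theorem 3.3, with $\Lambda$ enlarged as necessary, every critical point of loss greater than $10n\kappa^2B^2\lambda$ has a negative Hessian eigenvalue. Apply the second fact to the time-one map of the flow, whose derivative at a critical point is $e^{-\nabla^2\mathcal L}$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

We adapt the coupling argument of Jin et al. (2017) to inexact gradients and to bounds that hold only near $\Omega$.

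Let $d\ge3$ be the number of parameters. Put $\alpha=1/(2K^2)$ and $t=\alpha\tau\ge1$, and define
$$R=\frac1{12Kt},\qquad\Delta=\frac{R^2}{4t},\qquad J=1+\Big\lceil\frac{8\Lambda}{\delta\Delta}\Big\rceil,$$
$$\varrho=\min\Big\{R,\frac\lambda{2JK}\Big\},\qquad\zeta=\min\Big\{\frac\eta4,\ \frac{\varrho}{8t\sqrt d},\ \sqrt{\frac\lambda{2Jt}}\Big\}.$$
Since $1/\varrho$ is polynomial in $t,\Lambda,1/\delta$, we can choose $\tau=(\Lambda/\delta)^{O(1)}$ so that
$$e^{\lambda^2t/2}\varrho>8R\sqrt d. \tag{10}$$
Call a run *admissible* if all its gradient errors have norm at most $\zeta$. We first analyze the process in which any estimate with larger error is replaced by the true gradient.

**Descent.** A perturbation from a point of $\Omega$ raises the loss by at most $K\varrho$. A gradient step from $\Omega$ has length at most $1/K$, and
$$\begin{aligned}\mathcal L(\vartheta_{k+1})&\le\mathcal L(\vartheta_k)-\alpha\langle\nabla\mathcal L(\vartheta_k),g_k\rangle+\tfrac12K\alpha^2\|g_k\|^2\\&\le\mathcal L(\vartheta_k)-\tfrac\alpha4\|g_k\|^2+\tfrac\alpha2\zeta^2.\end{aligned} \tag{11}$$
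Each step with $k\ge\tau$ lowers the loss by at least $\alpha\eta^2/32$. The perturbations and the error terms of all other steps total at most $J(K\varrho+t\zeta^2)\le\lambda$.

By induction, the process stays in $\Omega$. It evaluates at most
$$N_0=J(\tau+1)+\frac{32\Lambda}{\alpha\eta^2}$$
gradients, and every epoch ends with $\|\nabla\mathcal L\|\le\eta$.

Say that an epoch *escapes* if $\|\vartheta_k-\vartheta_0\|>R$ for some $k\le\tau$. By Cauchy–Schwarz, such an epoch has $\frac\alpha4\sum_{k<\tau}\|g_k\|^2\ge\Delta$. By (11), at most $\Lambda/\Delta$ epochs escape.

**Escape from a saddle.** Suppose an epoch starts at $\theta$, where the Hessian $\mathsf H$ has least eigenvalue at most $-\lambda^2$, with unit eigenvector $e$. Then
$$\mu:=\|I-\alpha\mathsf H\|\ge1+\alpha\lambda^2,\qquad(I-\alpha\mathsf H)e=\mu e .$$
Call $\xi$ *stuck* if some admissible run from $\theta+\varrho\xi$ does not escape. Suppose $|\langle\xi,e\rangle|\ge1/(2\sqrt d)$. We claim that $\xi$ and its reflection across $e^\perp$ cannot both be stuck.

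Otherwise, let $x_k$ be the difference of the two runs. Then $x_0$ is parallel to $e$ and $\|x_0\|\ge\varrho/\sqrt d$. Both runs stay within $2R$ of $\theta$, so
$$\|x_{k+1}-(I-\alpha\mathsf H)x_k\|\le\alpha(2KR\|x_k\|+2\zeta).$$
Induction on $k\le\tau$ gives
$$\|x_k-\mu^kx_0\|\le t\mu^k(3KR\|x_0\|+2\zeta)\le\tfrac12\mu^k\|x_0\| .$$
Since $\mu^\tau\ge e^{\lambda^2t/2}$, (10) implies $\|x_\tau\|>4R$, a contradiction.

The density of $\langle\xi,e\rangle$ is at most $\sqrt{d/(2\pi)}$, so $|\langle\xi,e\rangle|\ge1/(2\sqrt d)$ with probability at least $1/2$. By reflection symmetry, the epoch escapes with conditional probability at least $1/4$.

**Counting epochs.** Call an epoch after the first *bad* if it starts at loss greater than $10n\kappa^2B^2\lambda$. By Theorem 3.3, each bad epoch starts at a saddle of the kind just considered. The expected number of bad epochs is therefore at most $4\Lambda/\Delta$.

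By Markov's inequality, with probability at least $1-\delta/2$ some epoch after the first is not bad. From its start onward, the loss rises by at most $\lambda$. This gives the stated bound on the output.

**Sampling.** By Definition 2.1 and Lemma A.1, each coordinate satisfies
$$\mathbb E\langle z,\partial_if_\theta(w)\rangle^2\le\Xi\sum_u\|\partial_if_\theta(u)\|_F^2\le\Xi K^2 .$$
With minibatch size $N_1$, the gradient estimate is unbiased and has mean squared error at most $4d\Xi K^2/N_1$. Take $N_1=\lceil8N_0d\Xi K^2/(\delta\zeta^2)\rceil$. By Chebyshev's inequality and a union bound, no estimate is replaced, except with probability $\delta/2$. When none is replaced, the process we analyzed is Algorithm 1. ∎

### C.2 Proof of Theorem 4.2

Put $\Pi=G\Gamma$. We first show that $\Pi$ almost fixes $\pi$ and the columns of each $M_a$.

By Lemma 3.1 and (7), $\|E\|\le\kappa^2\beta$. The block matrix $\begin{pmatrix}Y&V\\V^\top&Y^\star\end{pmatrix}$ is a sum of positive semidefinite matrices. Taking its Schur complement gives
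$$\|C\Gamma\|^2\le\|\Gamma^\top Y\Gamma\|=\|V^\top Y^{-1}V\|\le B .$$
Since $C^\star\Pi\simeq C\Gamma$, we get $\|I-\Pi\|\le3\kappa\sqrt B$.

By (8), $W^\star-GW\simeq(I-\Pi)W^\star$. Hence, by (6) and (7), $\|(I-\Pi)Q(I-\Pi)^\top\|\le\|E\|$ up to a negligible term. Also $X^\star-Q=E-D$ lies between $0$ and $E$. Therefore
$$\|(I-\Pi)X^\star(I-\Pi)^\top\|\le11\kappa^4B\beta .$$
Since $M_aM_a^\top\preceq\chi X^\star$ and $\pi\pi^\top\preceq X^\star$, it follows that
$$\|(I-\Pi)M_a\|_{1\to1}\le\tfrac{\sqrt{11}}4\rho,\qquad\|(I-\Pi)\pi\|_1\le\tfrac{\sqrt{11}}4\rho. \tag{12}$$

We must also control student directions that $G$ does not see. Let $\nu=\sqrt\eta$. By (8), $\hat A_a=\Gamma M_aG+\Delta_a$ with $\Delta_a\simeq0$. Thus
$$G\hat A_a-M_aG=-(I-\Pi)M_aG+G\Delta_a .$$
For any $h$, both $\|G\Delta_ah\|_1$ and $\nu\|\hat A_ah\|$ are at most $\Lambda^{O(1)}\nu\,(\|Gh\|_1+\nu\|h\|)$. Since $\rho\ge\Lambda^{-1/2}$, (12) yields
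$$\|(G\hat A_a-M_aG)h\|_1+\nu\|\hat A_ah\|\le\rho\,(\|Gh\|_1+\nu\|h\|). \tag{13}$$
Similarly, $b\simeq\Gamma\pi$ gives $\|Gb-\pi\|_1+\nu\|b\|\le\rho$.

Let $h_w=\hat A_wb$ and $x_w=M_w\pi$, and put
$$e(w)=\|Gh_w-x_w\|_1+\nu\|h_w\| .$$
Then $e(\varnothing)\le\rho$, and (13) gives
$$e(wa)\le\|M_a(Gh_w-x_w)\|_1+\rho\,\big(e(w)+\|x_w\|_1\big).$$

- For automaton type, put $e_t=\max_{|w|=t}e(w)$. Here $\|M_ax\|_1\le\|x\|_1$ and $\|x_w\|_1=1$.
- For HMM type, put $e_t=\sum_{|w|=t}e(w)$. Here $\sum_a\|M_ax\|_1\le\|x\|_1$ and $\sum_{|w|=t}\|x_w\|_1=1$.

In both cases $1+e_{t+1}\le(1+m\rho)(1+e_t)$. So for $t<T$,
$$e_t\le\exp(m\rho T)-1\le2m\rho T .$$
Finally, $C^\star$ is column-stochastic and $C\simeq C^\star G$, so
$$\|F_\theta(w)-F^\star(w)\|_1\le\|Gh_w-x_w\|_1+\|(C-C^\star G)h_w\|_1\le e(w).\qquad∎$$

## D Proofs for Section 5

In each application, take $\lambda$ inverse polynomially small, so that $\beta=11n\kappa^2B^2\lambda$ gives the required accuracy. Then take $\Lambda\ge nB^2+1$ polynomially large enough for Theorems 4.1 and 4.2. Backpropagation takes time linear in the word length. The longest of $N$ words from $\mathcal D_H$ has length $O(H\log(N/\delta))$ with probability at least $1-\delta$. It remains to check the assumptions.

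**Proof of Theorem 5.1.** Let $M_a$ be the zero-one transition matrix of the letter $a$, and let $\pi$ indicate the start state. The teacher is of automaton type, and
$$X^\star=H\operatorname{diag}\big(\Pr[s(w)=i]\big)_{i\le n}.$$
Since $\|C^\star M_wx\|\le\|x\|_1\le\sqrt n\|x\|$, we have $\|Y^\star\|\le nH$. So we may take $B=nH$. Section 2.3 provides an $H$-sampler, and Theorem 4.1 gives the first claim.

For the second, $M_aM_a^\top\preceq nI\preceq(n/p_{\min})X^\star$. Apply Theorem 4.2 with $\chi=n/p_{\min}$. ∎

**Proof of Theorem 5.2.** Discard unreachable states. We may assume $\ell<n$, or otherwise absorb $\ell$ into the polynomial bounds below. Keep the matrices $M_a$ above, and let $C^\star\in[0,1]^{1\times n}$ list the mean labels. Give the teacher the initial states
$$b_u^\star=\omega^{|u|/2}e_{s(u)},\qquad|u|\le\ell .$$
There are $r\le2m^\ell$ of them, and column $u$ of the new target at $w$ is $f^\star(uw)$.

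The matrix $b^\star b^{\star\top}$ is diagonal, with entries at least $\omega^\ell\ge(2m)^{-\ell}$. Thus the second alternative of Assumption 2 holds with $\kappa=m^\ell$. Each word has at most $\ell+1$ prefixes of length at most $\ell$, so $\|X^\star\|\le(\ell+1)H$. As before, $\|Y^\star\|\le nH$.

To sample, draw $(w,z)$ from the $H$-sampler and $k$ uniformly from $\{0,\dots,\ell\}$. If $w=uv$ with $|u|=k$, return $(v,(\ell+1)z\,e_u^\top)$. If $|w|<k$, return $(\varnothing,0)$. This is an $(\ell+1)rH$-sampler for the new target.

Now apply Theorem 4.1. The contribution of column $\varnothing$ to $\mathcal R$ is $H$ times the required mean squared error. ∎

**Proof of Proposition 5.3.** Identify the alphabet with $\mathbb Z_2^{\log_2m}$. For each of the $m^\ell$ tuples of characters $(\phi_1,\dots,\phi_\ell)$, put
$$\phi(w)=\mathbf 1_{|w|=\ell}\prod_{j}\phi_j(a_j),\qquad F_\phi=\tfrac12\big(\mathbf 1_{|w|=\ell}+\phi\big).$$
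An automaton computes $F_\phi$ by storing the position and the running sign, with one further rejecting state. It has at most $2\ell+2$ states and depth at most $\ell+1$.

The functions $\phi$ are orthogonal in $L^2(\mathcal D_H)$, with squared norm $\mu=\Pr[|w|=\ell]\ge1/(eH)$. Answer each query by $\frac12\mathbb E[\psi\mathbf 1_{|w|=\ell}]$ whenever this answer is valid. By Bessel's inequality, it is invalid for at most $1/(4\gamma^2)$ targets.

Distinct targets are at squared distance $\mu/2$, and $1/(22H)<\mu/8$. So one hypothesis is accurate for at most one target. With its randomness fixed, a learner making $N$ queries therefore succeeds on at most $N/(4\gamma^2)+1$ targets. Averaging over its randomness gives $N/(4\gamma^2)+1\ge m^\ell/2$. ∎

**Proof of Theorem 5.4.** Put $M_a=P\operatorname{diag}(O^\top e_a)$, $b^\star=\pi$ and $C^\star=O$. This teacher is of HMM type, and $(OM_w\pi)_a=\Pr(wa)$. For every $t$ and $x$,
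$$\sum_{|w|=t}\|M_wx\|_1\le\|x\|_1 .$$
Hence $\|X^\star\|\le2$ and $\|Y^\star\|\le2n$, and we take $B=2n$.

Keeping only words of length one in $X^\star$ gives
$$X^\star\succeq\tfrac12P\operatorname{diag}(\pi)\,O^\top O\,\operatorname{diag}(\pi)P^\top\succeq\frac{\pi_{\min}^2}{2\kappa^2}PP^\top\succeq\frac{\pi_{\min}^2}{2\kappa^2}M_aM_a^\top .$$
So we may take $\chi=2\kappa^2/\pi_{\min}^2$, whatever the rank of $P$.

To sample, choose $t\ge0$ with probability $2^{-t-1}$. Observe the first $t+1$ letters $wa$ of a fresh sequence, and return $(w,\,2^{t/2+1}e_a)$. For every word $u$,
$$\mathbb E[z\,\mathbf 1_{w=u}]=2^{-|u|/2}F^\star(u),\qquad\mathbb E[\|z\|^2\mathbf 1_{w=u}]=2\Pr(u)\le2 .$$
This is a $2$-sampler. Theorems 4.1 and 4.2 complete the proof. ∎
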